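# Scheduling a fixed number of unrelated machines: counting instead of linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of a theorem of Jansen and Mastrolilli: for $n$ jobs and $m$ unrelated parallel machines, a non-preemptive schedule with makespan at most $1+\epsilon$ times the optimum can be found in time $O(n)+(m/\epsilon)^{O(m)}$. As in their work, arithmetic has unit cost and the linear term treats $m$ as fixed. In our algorithm this term is $O(nm)$, the size of the input. The earlier proof merges small jobs and then combines a dynamic program with the approximate solution and rounding of linear programs. We round the jobs into classes of identical jobs, handle each class by counting, and add up load vectors along a balanced binary tree. The proof uses no linear program, no distinction between large and small jobs, and no external result.

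## 1 Introduction

An instance $I$ consists of a set $\mathcal J$ of $n$ jobs, $m$ machines, and the time $p_{ij}\ge 0$ that machine $i$ needs for job $j$. A schedule assigns every job to one machine. The load of a machine is the total processing time of its jobs, and the makespan is the largest load. We write $OPT(I)$ for the minimum makespan.

If $m$ is part of the input, Lenstra, Shmoys and Tardos [10] showed that ratio $2$ is achievable in polynomial time, and that no ratio below $3/2$ is, unless $P=NP$. For fixed $m$, Horowitz and Sahni [5] obtained ratio $1+\epsilon$ in time $O(nm(nm/\epsilon)^{m-1})$ by dynamic programming on rounded load vectors. Jansen and Porkolab [7] reached time $n(m/\epsilon)^{O(m)}$, and Fishkin, Jansen and Mastrolilli [3] reached $O(n)+(\log m/\epsilon)^{O(m^2)}$. Jansen and Mastrolilli [6] then proved the bound $O(n)+(m/\epsilon)^{O(m)}$. Recently, Chen et al. [2] gave a randomized scheme with running time $\tilde O(n+(1/\epsilon)^{m-1})$ for a fixed number of uniformly related machines. For unrelated machines they list the bound of [6] as the latest, and we know of no other proof of it.

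The proof in [6] has two phases. The first rounds the jobs to profiles and merges small jobs, which is justified through basic solutions of a linear program. The second runs a dynamic program on the longest jobs. For each resulting load vector it approximates a linear program for the remaining jobs by the method of Grigoriadis and Khachiyan [4], and rounds the solution following Plotkin, Shmoys and Tardos [11].

Here we derive the same bound from two elementary observations. First, $c$ identical jobs with processing times $a_1,\dots,a_m$ fit into machine capacities $v_1,\dots,v_m$ exactly when $\sum_i\lfloor v_i/a_i\rfloor\ge c$. Second, if partial schedules are combined along a balanced tree, each load is rounded only $O(\log n)$ times. Hence one grid of $(\log n/\epsilon)^{O(1)}$ numbers is fine enough for both processing times and loads. It bounds the number of different jobs and the size of each table at once.

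The individual tools are known. Grouping jobs by geometrically rounded processing times is central to [3, 6]. Padding tiny jobs so that only logarithmically many scales remain is standard (see e.g. [8]), and the counting criterion is folklore. The closest technique is that of Lampis [9], who rounds sums geometrically along trees and obtains running times $(\log n/\epsilon)^{O(w)}n^{O(1)}$ on graphs of width $w$. His applications include graph balancing, a special case of our problem. Our error analysis is his argument for balanced trees, and our last estimate is the usual way of absorbing powers of $\log n$ in parameterized complexity. Approximate sumsets are also merged along trees in [1, 2]. Our contribution is to take whole classes of identical jobs as the leaves. The tree then has only $(\log n/\epsilon)^{O(m)}$ nodes, which gives the additive bound of [6] without any reduction of the number of jobs.

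## 2 Description of the Algorithm

We may assume that $n,m\ge2$ and $0<\epsilon\le 1/2$. Arithmetic operations, floors, comparisons and array accesses take unit time. Logarithms have base 2, and vectors are compared coordinatewise. Put

$$h=\lceil\log n\rceil,\qquad b=\lceil 2(h+3)/\epsilon\rceil,\qquad q=1+1/b,\qquad U=2b\cdot4^h .$$

The algorithm loses a factor $q$ at most $h+3$ times, and $q^{h+3}\le e^{\epsilon/2}\le1+\epsilon$.

### 2.1 Reducing the number of job types

Let $d=\max_j\min_i p_{ij}$. Some job takes time at least $d$ on every machine, and placing each job on a fastest machine gives makespan at most $nd$. Thus $d\le OPT(I)\le nd$. If $d=0$, this schedule is optimal. Otherwise we multiply all processing times by $nb/d$. From now on $nb\le OPT(I)\le n^2b\le U/2$, and therefore

$$q^{h+3}\,OPT(I)\le(1+\epsilon)\,OPT(I)\le U. \tag{1}$$

We round integers as in floating-point arithmetic. Split $[0,U]$ into the intervals $R_0=[0,2b]$ and $R_t=(b2^t,b2^{t+1}]$ for $t=1,\dots,2h$. For an integer $x\in R_t$ let

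$$r(x)=2^t\lceil x/2^t\rceil ,$$

which again lies in $R_t$. For $x>U$ let $r(x)=\infty$. The rounding error is zero on $R_0$, and it is less than $2^t<x/b$ on $R_t$ for $t\ge1$. Hence

$$x\le r(x)\le qx\qquad\text{for all integers }0\le x\le U. \tag{2}$$

Let $G$ be the set of finite values of $r$. It has $2b+1$ elements in $R_0$ and $b$ elements in every other interval, so $|G\cup\{\infty\}|=(2h+2)b+2\le b^2$. We apply $r$ to vectors coordinatewise.

Let $I_{round}$ be the instance with processing times

$$\bar p_{ij}=r(\lfloor p_{ij}\rfloor+1).$$

Each $\bar p_{ij}$ is a positive integer or $\infty$, and $\bar p_{ij}\ge p_{ij}$.

**Lemma 2.1** $OPT(I_{round})\le q^2\,OPT(I)$.

*Proof:* Take an optimal schedule for $I$. Replacing each $p_{ij}$ by $\lfloor p_{ij}\rfloor+1$ adds at most $n\le OPT(I)/b$ to every load. The loads are then at most $q\,OPT(I)\le U$. So (2) applies to every processing time that the schedule uses, and applying $r$ costs at most one more factor $q$. □

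The *type* of job $j$ is the vector $(\bar p_{1j},\dots,\bar p_{mj})\in(G\cup\{\infty\})^m$. The jobs of one type form a *class*. The number $k$ of non-empty classes is at most $\min\{n,b^{2m}\}$. A class *fits into* $v\in G^m$ if its jobs can be assigned so that each machine $i$ has load at most $v_i$ in $I_{round}$.

**Lemma 2.2** *A class $C$ of type $(a_1,\dots,a_m)$ fits into $v$ if and only if $\sum_{i=1}^m\lfloor v_i/a_i\rfloor\ge|C|$, where $v_i/\infty=0$. In that case an assignment can be found in time $O(m+|C|)$.*

*Proof:* Machine $i$ has room for exactly $\lfloor v_i/a_i\rfloor$ jobs of this type. Fill the machines one after another. □

### 2.2 Dynamic programming

By repeatedly halving the list of classes we obtain a binary tree of height $\lceil\log k\rceil\le h$ whose leaves are the $k$ classes. We identify a node with the set of jobs below it, so the root is $\mathcal J$. From the leaves upwards we compute a table $T(S)\subseteq G^m$ for every node $S$.

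- For a leaf $C$, we use Lemma 2.2 to compute
$$T(C)=\{v\in G^m \mid C\text{ fits into }v\}.$$

- For a node $S$ with children $A$ and $B$, we compute
$$T(S)=\{r(u+w)\mid u\in T(A),\ w\in T(B)\}\cap G^m ,$$
and store with each entry one pair $(u,w)$ that produced it.

Finally we choose $v\in T(\mathcal J)$ with the smallest value of $\max_i v_i$ and output the schedule given by the next lemma.

**Lemma 2.3** *From any $v\in T(\mathcal J)$ we can construct, in time $O(nm)$, a schedule for $I$ with makespan at most $\max_i v_i$.*

*Proof:* Starting with $v$ at the root, follow the stored pairs downwards. This selects an entry $v^S\in T(S)$ at every node $S$, and $v^A+v^B\le v^S$ whenever $A,B$ are the children of $S$. Hence the vectors at the leaves sum to at most $v$. Schedule each class $C$ within $v^C$ by Lemma 2.2. Machine $i$ then has load at most $v_i$ in $I_{round}$, and so also in $I$. The time needed is $O(km+n)=O(nm)$. □

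**Lemma 2.4** *The table $T(\mathcal J)$ contains a vector $v$ with $\max_i v_i\le(1+\epsilon)\,OPT(I)$.*

*Proof:* Fix an optimal schedule for $I_{round}$. For a node $S$, let $L(S)$ be the integer vector of the loads that the jobs of $S$ contribute to this schedule. By Lemma 2.1 and (1),

$$q^{h+1}L_i(S)\le(1+\epsilon)\,OPT(I)\le U\qquad(i=1,\dots,m). \tag{3}$$

We show by induction that for a node $S$ of height $s$, the table $T(S)$ contains a vector $v\le q^{s+1}L(S)$.

If $S$ is a leaf, then $s=0$ and we take $v=r(L(S))$. By (3) and (2), $v\in G^m$ and $L(S)\le v\le qL(S)$. In particular $S$ fits into $v$, so $v\in T(S)$.

Otherwise the children $A,B$ of $S$ have height at most $s-1$. By induction there are $u\in T(A)$ and $w\in T(B)$ with

$$u+w\le q^sL(A)+q^sL(B)=q^sL(S).$$

By (3), no coordinate of $u+w$ exceeds $U$. Thus $v=r(u+w)$ lies in $T(S)$, and $v\le q^{s+1}L(S)$ by (2).

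The root has height at most $h$, so the lemma follows from (3) with $S=\mathcal J$. □

### 2.3 Running time

**Lemma 2.5** *The algorithm runs in time $O(nm+mb^{6m})$.*

*Proof:* We first check that $r$ can be evaluated in constant time after $O(n)$ preprocessing. Let $\lambda(y)=\lceil\log y\rceil$ and $\lambda(0)=0$. An integer $x\in[0,U]$ lies in $R_t$ for $t=\lambda(y)$, where $y=\lceil x/(2b)\rceil\le4^h$. Tabulate the powers $2^0,\dots,2^{2h}$ and the values $\lambda(0),\dots,\lambda(2^h)$. For $y>2^h$ use $\lambda(y)=h+\lambda(\lceil y/2^h\rceil)$. This gives $r(x)$ and also its position $tb+\lceil x/2^t\rceil$ in $G$, counted from zero.

We put $\infty$ in the last position and read a vector in $(G\cup\{\infty\})^m$ as an array index with $m$ digits in base $b^2$. Scaling, rounding and distributing the jobs into classes then take time $O(nm+b^{2m})$. The tree has fewer than $2b^{2m}$ nodes. At each node we inspect at most $b^{4m}$ vectors or pairs of vectors, in time $O(m)$ each. Lemma 2.3 accounts for the rest. □

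Since $b\le9h/\epsilon$, this running time is $O(nm)+(\log n/\epsilon)^{O(m)}$. It remains to remove $n$ from the second term. The inequality $z\le2^z$ with $z=h/(12m)$ gives $b\le(108m/\epsilon)\,2^{h/(12m)}$. Using $xy\le x^2+y^2$ and $2^h<2n$, we obtain

$$b^{6m}\le 2^{h/2}\,(108m/\epsilon)^{6m}\le 2n+(108m/\epsilon)^{12m}.$$

So the running time is $O(nm)+(m/\epsilon)^{O(m)}$. Together with Lemmas 2.3 and 2.4, this establishes the theorem of Jansen and Mastrolilli.

**Theorem 2.1** *There is a deterministic algorithm that, given $n$ jobs, $m\ge2$ unrelated parallel machines and $0<\epsilon\le1/2$, computes a non-preemptive schedule with makespan at most $(1+\epsilon)\,OPT(I)$ in*

$$O(nm)+(m/\epsilon)^{O(m)}=O(nm)+2^{O(m\log(m/\epsilon))}$$

*unit-cost operations. All hidden constants are absolute. In particular, for fixed $m$ the first term is $O(n)$ with a constant independent of $\epsilon$.*

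The term written $O(n)$ in [6] also hides a factor of at least $m$, since that algorithm reads all $nm$ processing times. The other forms of the bound in [6] follow directly. As $(\log m)/\epsilon\ge2$, both $m$ and $1/\epsilon$ are at most $((\log m)/\epsilon)^{\log m}$, so the second term is at most $(\log m/\epsilon)^{O(m\log m)}$. For $\epsilon\le1/m$ it is $(1/\epsilon)^{O(m)}$.

## 3 Conclusion

We have obtained the running time of [6] from one rounding function, one counting formula and one induction over a tree. The same proof gives the bound $O(nm)+(\log n/\epsilon)^{O(m)}$, which is sharper when $\log n$ and $1/\epsilon$ are both $m^{o(1)}$. Unlike the tables in [6], ours grow with $n$, though only polylogarithmically for fixed $m$. We have not considered the variants with assignment costs mentioned in the conclusion of [6], nor tried to optimize the constant in the exponent. It would be interesting to know whether the exponent $m-1$ of $1/\epsilon$, achieved in [2] for related machines, is also attainable for unrelated machines.
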